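\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\TR}{\operatorname{TR}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
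\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\begin{document}
\title{The optimal evaluation complexity of deterministic second-order methods for derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many objective evaluations a deterministic derivative-free optimization (DFO) algorithm needs to reach second-order optimality $\epsilon$.
For $n$ variables and a Lipschitz continuous Hessian of rank at most $r$, the answer is $\Theta(nr\epsilon^{-3})$ whenever $r\gtrsim\log(1/\epsilon)$, and in particular $\Theta(n^2\epsilon^{-3})$ for general problems.
If the Hessian also has nuclear norm at most $\Lambda$, then $r$ is replaced by $\min(r,\Lambda^2\epsilon^{-2})$.
The lower bound holds for all deterministic algorithms, so no way of updating or reusing models improves on rebuilding them at every iteration.
This gives the benchmark for randomized methods such as the random subspace method of [Cartis \& Roberts, arXiv:2608.17307].
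We also show that randomized algorithms need $\Omega(\epsilon^{-3})$ evaluations in logarithmic dimension, but can beat this rate by a power of $\epsilon$ in every fixed dimension.
\end{abstract}

\textbf{Keywords:} derivative-free optimization, second-order optimality, lower bounds, low effective rank, worst-case complexity.
\\

\textbf{Mathematics Subject Classification:} 65K05, 90C56, 90C60

\section{Introduction}
Cartis \& Roberts \cite{CR2023,CR2026} developed model-based derivative-free optimization (DFO) methods that work in random $p$-dimensional subspaces of $\R^n$.
In \cite{CRnote}, they showed that their second-order method, suitably scaled, achieves $\|\grad f\|\leq\epsilon$ and $\grad^2 f\succeq-\epsilon I$ within $\bigO(p^3n^3\epsilon^{-3})$ evaluations, where $p\sim\epsilon^{-1}r\log r$ and $r$ is the rank of the Hessian.
Setting this against the $\bigO(n^5\epsilon^{-3})$ bound for a full-space method, they found an advantage for random subspaces only when $r\ll n$.
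Both figures are upper bounds for particular methods.
To know whether randomization helps, and how much a low rank is worth, we need the cost of the \emph{best} deterministic algorithm.

For first-order optimality, such questions have recently been answered in high dimension by Xia \& Yuan \cite{XY} and Peng, Tang \& Jia \cite{PTJ}.
Less is known for second-order optimality.
The rate $\epsilon^{-3}$ is sharp for trust-region and cubic regularization methods \cite{CGT2}, and for zero-respecting algorithms in high dimension \cite{ACDFSS}.
Escaping a single saddle point deterministically takes $\Omega(n)$ Hessian-vector products \cite[Proposition 9.2]{DJSB}.
These results do not say whether the $\Theta(n^2)$ cost of a quadratic model must be paid at every iteration.
For first-order optimality it need not be: by reusing Hessians, Doikov \& Grapiglia \cite{DG} reduce the factor $n^2$ in the complexity of finite-difference cubic regularization \cite{CGT1} to $n^{3/2}$.

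We show that for second-order optimality there is no such saving.
Provided $r\gtrsim\log(1/\epsilon)$, the optimal deterministic evaluation complexity is
\begin{align*}
    \Theta\left(n\,\min\left(r,\Lambda^2\epsilon^{-2}\right)\epsilon^{-3}\right),
\end{align*}
where $\Lambda\leq\infty$ bounds the nuclear norm of the Hessian (Corollary~\ref{cor_main}).
The upper bound is assembled from known tools, and our main contribution is the lower bound.
It applies to every deterministic algorithm, and it holds even if the gradient condition is dropped.
Together with the randomized method of \cite{ZXG}, it proves that randomization helps whenever $r\gg\epsilon^{-1/2}$, which includes problems of full rank.

The proof uses a resisting oracle \cite{NY} and a chain of smooth gates, as in \cite{CDHS,PTJ}.
The gates are arranged in a tree, with separate coordinates and growing length scales at successive heights.
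Wu et al.~\cite{Wu} used an arrangement of this kind to prove first-order lower bounds in logarithmic dimension.
The new ingredients here are a low-rank function that conceals negative curvature from $\Omega(nr)$ arbitrarily placed evaluations, and a monotone way of combining such functions which preserves that curvature.

We then ask whether randomization can improve the exponent of $\epsilon$.
It cannot when $n\gtrsim\log(1/\epsilon)$ (Theorem~\ref{thm_rand_lower}).
However, in every fixed dimension, $\bigO(\epsilon^{-3+c_n})$ evaluations suffice in expectation for some $c_n>0$ (Theorem~\ref{thm_fixed}).
In contrast, the first-order rate $\epsilon^{-2}$ is already optimal in dimension seven \cite{OPW,ZLS}.

\section{Deterministic Upper Bound}
We consider the problem $\min_{\bx\in\R^n}f(\bx)$, with starting point $\bx_0$.
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\lambda_1\geq\cdots\geq\lambda_n=\lambda_{\min}$ for eigenvalues.
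The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{assumption}\label{ass_f}
The objective $f$ is twice continuously differentiable, $\grad^2f$ is $L$-Lipschitz continuous, and $f(\bx_0)-\inf f\leq D$.
For all $\bx\in\R^n$ we have $\operatorname{rank}(\grad^2f(\bx))\leq r$ and $\|\grad^2f(\bx)\|_*\leq\Lambda$, where $1\leq r\leq n$.
\end{assumption}

General problems correspond to $r=n$ and $\Lambda=\infty$.
We call $\bx$ \emph{$(\epsilon_g,\epsilon)$-critical} if $\|\grad f(\bx)\|\leq\epsilon_g$ and $\lambda_{\min}(\grad^2f(\bx))\geq-\epsilon$.
The criterion in \cite{CR2026,CRnote} is $\epsilon_g=\epsilon$, and the other common choice is $\epsilon_g=\epsilon^2/L$.
We assume $\epsilon\leq\Lambda$ and define
\begin{align}
    T:=\frac{L^2D}{\epsilon^3},\qquad\text{and}\qquad \bar r:=\min\left(r,\frac{\Lambda^2}{\epsilon^2}\right).
\end{align}
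A deterministic algorithm knows all these parameters, and chooses each evaluation point as an arbitrary function of the exact objective values seen so far.
The point it returns counts as an evaluation.

For the upper bound we use a trust-region method with fixed radius $\Delta$, an idea due to Ye (see \cite{LY}), which we denote by $\TR(\Delta)$.
At the iterate $\bx$, it builds a vector $\bg$ and a symmetric matrix $H$ with
\begin{align}
    \|\bg-\grad f(\bx)\|\leq L\Delta^2,\qquad\text{and}\qquad\|H-\grad^2f(\bx)\|\leq L\Delta,\label{eq_model}
\end{align}
and finds a global minimizer $\bs$ of $\bg^T\bs+\frac12\bs^TH\bs$ subject to $\|\bs\|\leq\Delta$.
If $f(\bx+\bs)\leq f(\bx)-L\Delta^3/3$, it continues from $\bx+\bs$.
Otherwise it stops and returns $\bx+\bs$.

\begin{lemma}\label{lem_tr}
Suppose $\grad^2f$ is $L$-Lipschitz continuous.
If $\TR(\Delta)$ stops, then its last step increases $f$ by at most $2L\Delta^3$, and the point returned is $(7L\Delta^2,6L\Delta)$-critical.
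\end{lemma}
\begin{proof}
By \cite[Corollary 7.2.2]{CGTbook}, there is $\mu\geq0$ with $(H+\mu I)\bs=-\bg$, $H+\mu I\succeq0$ and $\mu(\Delta-\|\bs\|)=0$.
Hence $\bg^T\bs+\frac12\bs^TH\bs\leq-\mu\Delta^2/2$, and Taylor's theorem with \eqref{eq_model} gives
$f(\bx+\bs)-f(\bx)\leq-\mu\Delta^2/2+5L\Delta^3/3$.
This proves the first claim, and shows that $\mu<4L\Delta$ at the last step.
Then $\|\grad f(\bx+\bs)\|\leq\mu\Delta+5L\Delta^2/2\leq7L\Delta^2$, and $\grad^2f(\bx+\bs)\succeq H-2L\Delta I\succeq-6L\Delta I$.
\end{proof}

\subsection{Model Construction \& Evaluation Complexity}
We obtain $H$ by nuclear norm minimization \cite{RFP} from rank-one measurements \cite{CZ}, as proposed for finite-difference Hessians in \cite{WWY,LPWY}.
A deterministic method needs one set of directions that works for all Hessians, so we include the standard argument that such a set exists.

\begin{lemma}\label{lem_design}
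For every $N\geq n$ there exist $\ba_i,\bb_i\in\R^n$, $i=1,\ldots,N$, such that
\begin{align}
    \mathcal{A}(Z):=\frac1N\sum_{i=1}^N|\ba_i^TZ\bb_i|\geq\frac13\|Z\|_F-8\sqrt{\frac nN}\,\|Z\|_*,\qquad\forall Z\in\R^{n\times n}.
\end{align}
\end{lemma}
\begin{proof}
Let $\ba_i$ and $\bb_i$ be the columns of independent standard Gaussian matrices $A,B\in\R^{n\times N}$.
The variable $\ba_i^TZ\bb_i$ has second moment $\|Z\|_F^2$ and fourth moment at most $9\|Z\|_F^4$, so $\E\mathcal{A}(Z)\geq\|Z\|_F/3$ by H\"older's inequality.
The symmetrization and contraction inequalities \cite{LT} give
\begin{align*}
    \E\sup_{\|Z\|_*\leq1}\big(\E\mathcal{A}(Z)-\mathcal{A}(Z)\big)\leq\frac2N\,\E\|AB^T\|\leq\frac2N(\sqrt N+\sqrt n)\,2\sqrt n\leq8\sqrt{\frac nN}.
\end{align*}
In the middle step we restricted $B$ to the row space of $A$, and used that a standard Gaussian $n_1\times n_2$ matrix has expected norm at most $\sqrt{n_1}+\sqrt{n_2}$ \cite[Theorem 7.3.1]{Ver}.
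Any realization for which the supremum is at most its mean has the required property.
\end{proof}

\begin{theorem}\label{thm_upper}
Suppose Assumption~\ref{ass_f} holds.
Then $\TR(\epsilon/(6L))$ has a deterministic implementation that uses $\bigO(n\bar r)$ evaluations per iteration, and returns an $(\epsilon^2/L,\epsilon)$-critical point after at most $1+648T$ iterations.
\end{theorem}
\begin{proof}
The iteration bound follows from the stopping rule, and criticality from Lemma~\ref{lem_tr}.
It remains to achieve \eqref{eq_model}.
Central differences with step $\eta$ give $\bg$ with error at most $\sqrt nL\eta^2/6$, using $2n$ evaluations.
Fix directions from Lemma~\ref{lem_design} with $N=\lceil576^2n\bar r\rceil$, and write $H_0=\grad^2f(\bx)$.
The quantities
\begin{align*}
    y_i:=\eta^{-2}\big[f(\bx+\eta\ba_i+\eta\bb_i)-f(\bx+\eta\ba_i)-f(\bx+\eta\bb_i)+f(\bx)\big]
\end{align*}
are within $L\eta\|\ba_i\|\|\bb_i\|(\|\ba_i\|+\|\bb_i\|)$ of $\ba_i^TH_0\bb_i$.
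Take $\eta$ so small that these errors are at most $\epsilon/72$ and $\bg$ satisfies \eqref{eq_model}.
Let $H$ be a symmetric matrix of least nuclear norm with $|y_i-\ba_i^TH\bb_i|\leq\epsilon/72$ for all $i$.
Then $\|H\|_*\leq\|H_0\|_*$, and $Z:=H-H_0$ satisfies
\begin{align}
    \|Z\|_F\leq\frac{\epsilon}{12}+\frac{\|Z\|_*}{24\sqrt{\bar r}}.\label{eq_Z}
\end{align}
If $\bar r=\Lambda^2/\epsilon^2$, then $\|Z\|_*\leq2\Lambda$ gives $\|Z\|_F\leq\epsilon/6=L\Delta$.
If $\bar r=r$, let $P$ be the orthogonal projection onto $\ker H_0$, and set $Z_2=PZP$ and $Z_1=Z-Z_2$.
From $\|H_0\|_*\geq\|H\|_*\geq\|H_0\|_*+\|Z_2\|_*-\|Z_1\|_*$ and $\operatorname{rank}(Z_1)\leq2r$, we get $\|Z\|_*\leq2\|Z_1\|_*\leq\sqrt{8r}\|Z\|_F$.
So \eqref{eq_Z} again gives $\|Z\|_F\leq\epsilon/6$.
\end{proof}

\section{Deterministic Lower Bound}
We now show that Theorem~\ref{thm_upper} cannot be improved.
We build an objective with $\Omega(T)$ consecutive stages, each of which reveals nothing during the $\Omega(n\bar r)$ evaluations allotted to it.
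Until the last stage is over, every evaluation point has a direction of negative curvature.

\subsection{Concealing Negative Curvature}
The objective is assembled from functions of the following kind.

\begin{definition}\label{def_lock}
A $C^\infty$ function $h\geq0$ is a \emph{$\kappa$-lock} if, whenever $h(\by)\geq1$, there is a unit vector $\be$ with
\begin{align}
    \grad h(\by)^T\be=0,\qquad\text{and}\qquad\be^T\grad^2h(\by)\be\leq-\kappa.
\end{align}
\end{definition}

Because $\be$ is orthogonal to the gradient, the second derivative of $\phi\circ h$ along $\be$ is $\phi'(h)\,\be^T\grad^2h\,\be$, however large $\phi''$ is.
So locks can be passed through monotone cut-off functions without losing control of the sign of the curvature.
Our first lock takes a prescribed value on a large, arbitrary set.

\begin{lemma}\label{lem_quad}
Let $k,d\geq1$ be integers, and let $X\subset\R^{4(k+d)}$ have at most $kd/16$ elements.
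There is a $c$-lock $h:\R^{4(k+d)}\to[0,7]$ with $h=5$ on $X$.
It is a function of at most $8k$ linear forms, and $\|\grad h\|$, $\|\grad^2h\|_F$ and $\|\grad^3h\|$ are at most $C$ everywhere.
\end{lemma}
\begin{proof}
Write points of $\R^{4(k+d)}$ as pairs $(\bz,\tilde\bz)$ of vectors in $\R^{2k}\times\R^{2d}$.
Let $Y$ be the set of all such halves of points of $X$, so $|Y|\leq kd/8$.

\emph{Step 1: a quadratic form vanishing on $Y$.}
In $\R^{2k\times2d}$, let $\mathcal P$ be the orthogonal projection onto the span of the matrices $\bz_1\bz_2^T$ with $(\bz_1,\bz_2)\in Y$.
Partition $2k\times2d$ matrices into $2\times2$ blocks, and consider the $kd$ matrices $E$ with one block equal to $I_2$ and all others zero.
They are mutually orthogonal with $\|E\|_F^2=2$, so $\sum_E\|\mathcal PE\|_F^2\leq2|Y|$, and one of them has $\|\mathcal PE\|_F\leq1/2$.
For this $E$, set
\begin{align*}
    M:=E-\mathcal PE,\qquad A:=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.
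\end{align*}
Then $\bz^TA\bz=0$ on $Y$, $\operatorname{rank}(A)\leq4k$, $\|A\|\leq\sqrt2$ and $\|A\|_F\leq2$.
Since $M$ has two singular values of size at least $1/2$, the matrix $A$ has two eigenvalues $\geq1/2$ and two eigenvalues $\leq-1/2$.

\emph{Step 2: normalization.}
For a small absolute constant $\alpha\in(0,1)$, define
\begin{align*}
    t(\bz):=\bz^TA\bz,\qquad w(\bz):=1+\|A\bz\|^2,\qquad q(\bz):=\frac{\alpha^2-(t-\alpha)^2}{w}.
\end{align*}
Then $q\leq\alpha^2$, $q=0$ wherever $t=0$, and $q$ depends only on the projection of $\bz$ onto the range of $A$.
On the set $\Omega:=\{q\geq-6\alpha^2\}$ we have $|t-\alpha|\leq3\alpha\sqrt w$.
The derivatives of $t$ are at most $C\sqrt w$ in norm, and the first three derivatives of $1/w$ are at most $C/w$.
So the first three derivatives of $q$ are at most $C$ on $\Omega$.
Differentiating the product $qw$ gives
\begin{align}
    w\grad q&=-4(t-\alpha)A\bz-2qA^2\bz,\nonumber\\
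    w\grad^2q&=-8A\bz\bz^TA-4(t-\alpha)A-2qA^2-2\big(\grad q\,\bz^TA^2+A^2\bz\,\grad q^T\big).\label{eq_hessq}
\end{align}
Hence $\|\grad q\|\leq C\alpha$ and $\|\grad^2q\|_F\leq C$ on $\Omega$, with $C$ independent of $\alpha$.

\emph{Step 3: $\lambda_{\min}(\grad^2q)\leq-c$ on $\Omega$.}
If $\|A\bz\|\geq1$, take $\be=A\bz/\|A\bz\|$.
Then \eqref{eq_hessq} gives $w\,\be^T\grad^2q\,\be\leq-4w+C\alpha\sqrt w\leq-w$ for small $\alpha$.
If $\|A\bz\|<1$, then $w\leq2$.
Take a plane on which $A\succeq I/2$ if $t\geq\alpha$, or $A\preceq-I/2$ if $t<\alpha$, and a unit vector $\be$ in this plane orthogonal to $A^2\bz$.
Now \eqref{eq_hessq} gives
\begin{align*}
    w\,\be^T\grad^2q\,\be\leq-2|t-\alpha|-2q\|A\be\|^2,\qquad\text{where}\qquad\tfrac14\leq\|A\be\|^2\leq2.
\end{align*}
If $|t-\alpha|\leq\alpha/2$, then $q\geq3\alpha^2/8$ and the right-hand side is at most $-3\alpha^2/16$.
Otherwise it is at most $-\alpha+24\alpha^2\leq-\alpha/2$ for small $\alpha$.
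We now fix $\alpha$.

\emph{Step 4: the lock.}
Let $\omega$ be smooth and nondecreasing, with $\omega(s)=0$ for $s\leq0$ and $\omega(s)=s$ for $s\geq1/2$.
Define
\begin{align*}
    h(\bz,\tilde\bz):=\omega\big(5+\alpha^{-2}(q(\bz)+q(\tilde\bz))\big).
\end{align*}
Then $0\leq h\leq7$, $h=5$ on $X$, and $h$ depends on at most $8k$ linear forms.
Wherever the argument of $\omega$ is nonnegative, both $\bz$ and $\tilde\bz$ lie in $\Omega$, so the derivative bounds follow from Step 2.
Near a point with $h\geq1$, the function $\omega$ acts as the identity.
By Step 3, $\grad^2h\preceq-cI$ on a plane there, and this plane contains a unit vector orthogonal to $\grad h$.
\end{proof}

Some locks must withstand far more than $n^2$ evaluations.
For these we first dispose of most of the points using a second lock, which needs only two variables.

\begin{lemma}\label{lem_per}
For $B,\rho>0$ and a phase $\tau$, the function
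$h(\by):=B\sin^2(y_1/\rho-\tau)\sin^2(y_2/\rho-\tau)$
is a $2\rho^{-2}$-lock on $\R^2$, and $\|\grad^ih\|\leq CB\rho^{-i}$ for $i\leq3$.
If $\tau$ is uniform on $[0,\pi]$, then $\mathbb{P}[h(\by)<5]\leq2(5/B)^{1/4}$ for every $\by$.
\end{lemma}
\begin{proof}
Where $h>0$ we have $\grad^2\log h\preceq-2\rho^{-2}I$, and $\be^T\grad^2h\,\be=h\,\be^T(\grad^2\log h)\be$ for $\be$ orthogonal to $\grad h$.
This gives the lock property, and the derivative bounds are immediate.
If $h(\by)<5$, then one of the two sines is less than $s=(5/B)^{1/4}$ in absolute value, and each of these events has probability at most $s$.
\end{proof}

\subsection{Objective Construction}
Fix integers $J,k,d\geq1$, and take a complete binary tree whose root has height $J$ and whose $2^J$ leaves have height $0$.
The left and right children of a node $v$ are denoted $v0$ and $v1$.
For $0\leq j\leq J$, set
\begin{align}
    \rho_j:=2^{9j/20},\qquad B_j:=80\cdot2^{j/20},\qquad k_j:=\lceil2^{-j}k\rceil,\qquad d_j:=\lceil2^{-j}d\rceil.
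\end{align}
Each node $v$ of height $j$ carries a collection $\mathcal H_v$ of locks:
\begin{enumerate}[label=(\alph*)]
    \item one \emph{quadratic lock} $h(\cdot/\rho_j)$, with $h$ from Lemma~\ref{lem_quad} for $k_j$, $d_j$ and some set $X$; and
    \item if $j\geq1$, also $240$ \emph{periodic locks} from Lemma~\ref{lem_per}, with parameters $B_j$, $\rho_j$ and some phases.
\end{enumerate}
The sets and phases are chosen later.
All these functions are $c\rho_j^{-2}$-locks with values in $[0,B_j]$, and they satisfy
\begin{align}
    \|\grad^ih\|\leq C2^{-2ij/5}\quad(i=1,2,3),\qquad\text{and}\qquad\|\grad^2h\|_F\leq C2^{-4j/5}.\label{eq_lockder}
\end{align}

For each height and each side (left or right, counting the root as left), we reserve one group of coordinates of $\R^n$ per lock, with all groups disjoint.
Nodes of the same height and side use the same groups, but have their own locks.
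This requires at most
\begin{align}
    \sum_{j=0}^J2\big(4(k_j+d_j)+480\big)\leq16(k+d)+976(J+1)\label{eq_dim}
\end{align}
coordinates.
We regard each lock as a function on $\R^n$, and write $\ell_v(\bx):=\max_{h\in\mathcal H_v}h(\bx)$.
If $v$ has height $j\geq1$ and its phases are independent and uniform, Lemma~\ref{lem_per} gives, for every $\bx$,
\begin{align}
    \mathbb{P}\big[h(\bx)<5\text{ for all periodic locks $h$ of $v$}\big]\leq(2^{-j/80})^{240}=8^{-j}.\label{eq_filter}
\end{align}

Fix smooth nonincreasing functions $\psi,\chi,\zeta:\R\to[0,1]$ such that $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$; $\chi=1$ on $(-\infty,3]$ and $\chi=0$ on $[4,\infty)$; and $\zeta'<0$ on $[0,5)$ and $\zeta=0$ on $[5,\infty)$.
For $v$ of height $j$, with products and sums over $h\in\mathcal H_v$, let
\begin{align*}
    \psi_v:=\prod\psi(h),\qquad\chi_v:=\prod\chi(h),\qquad\zeta_v:=\rho_j^2\prod\zeta(h),\qquad\gamma_v:=\rho_j^2\sum(B_j-h).
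\end{align*}
Set $U_0:=B_0$ and $U_j:=2(U_{j-1}+\rho_{j-1}^2)+241\rho_j^2B_j$.
Our objective is $F:=-V_\rt$, where
\begin{align}
    V_v:=\zeta_v+\chi_vU_j+(1-\chi_v)W_v,\qquad
    W_v:=\begin{cases}\gamma_v,&j=0,\\V_{v0}+\psi_{v0}\,(V_{v1}+\psi_{v1}\gamma_v),&j\geq1.\end{cases}\label{eq_V}
\end{align}
Informally, making the locks of $v0$ small switches on the subtree of $v1$.
Making those of $v1$ small then switches on $\gamma_v$, which exposes the locks of $v$.
Once these are small too, the contribution of all descendants of $v$ is replaced by the constant $U_j$, and their coordinates can be used again.

By induction, $0\leq W_v\leq U_j$ and $0\leq V_v\leq U_j+\rho_j^2$.
Since $\rho_j^2B_j=80\cdot2^{19j/20}$, we also have $U_j+\rho_j^2\leq C2^j$.
The next two lemmas hold for every choice of the sets and phases.

\begin{lemma}\label{lem_curv}
There is an absolute constant $c_1>0$ such that $\lambda_{\min}(\grad^2F(\bx))\leq-c_1$ whenever $\ell_\rt(\bx)\geq1$.
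\end{lemma}
\begin{proof}
We show by induction on the height $j$ that, if $\ell_v(\bx)\geq1$, then there is a unit vector $\be$ with $\be^T\grad^2V_v(\bx)\be\geq c_1$, for which either
\begin{enumerate}[label=(\Alph*)]
    \item $\be$ is supported on the coordinates of $v$, and $\be^T\grad^2\psi_v(\bx)\be\geq0$; or
    \item $\be$ is supported on the coordinates of heights below $j$, and $\psi_v=0$ near $\bx$.
\end{enumerate}
First let $h\in\mathcal H_v$ attain $\ell_v(\bx)$, and take $\be$ from Definition~\ref{def_lock}, supported on the group of $h$.
Among the locks appearing in $V_v$, only $h$ varies along $\be$.
Treating $h$ as a variable, we have $\partial_h\psi_v\leq0$, so (A) holds, and
\begin{align*}
    \partial_hV_v=\partial_h\zeta_v+(U_j-W_v)\,\partial_h\chi_v+(1-\chi_v)\,\partial_hW_v,
\end{align*}
where all three terms are nonpositive.
If $\ell_v(\bx)\leq4$, the first term is at most $-c\rho_j^2$.
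If $\ell_v(\bx)>4$, and $v$ is a leaf or both $\ell_{v0}(\bx),\ell_{v1}(\bx)<1$, the third term equals $-\rho_j^2$.
In these cases $\be^T\grad^2V_v\,\be=\partial_hV_v\cdot\be^T\grad^2h\,\be$ is at least an absolute constant, which we take as $c_1$.

In the remaining case $\ell_v(\bx)>4$, so $\psi_v=0$ and $V_v=\zeta_v+W_v$ near $\bx$, and some child $u$ has $\ell_u(\bx)\geq1$.
Take $u=v0$ if possible, and let $\be$ now be the direction for $u$ given by induction.
Then (B) holds for $v$, and $\zeta_v$ and $\gamma_v$ are constant along $\be$.
It remains to show that $\be^T\grad^2W_v\,\be\geq\be^T\grad^2V_u\,\be$ at $\bx$.

Suppose $u=v0$.
If (B) holds for $u$, then $W_v=V_{v0}$ near $\bx$.
If (A) holds for $u$, then $V_{v1}+\psi_{v1}\gamma_v$ is a nonnegative constant along $\be$, and the claim follows from $\be^T\grad^2\psi_{v0}\,\be\geq0$.

Suppose $u=v1$.
Then $\ell_{v0}(\bx)<1$, so $W_v=\zeta_{v0}+U_{j-1}+V_{v1}+\psi_{v1}\gamma_v$ near $\bx$.
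Under both (A) and (B), $\zeta_{v0}$ is constant along $\be$ and $\be^T\grad^2\psi_{v1}\,\be\geq0$, so the claim follows again.
\end{proof}

\begin{lemma}\label{lem_reg}
There is an absolute constant $C_1$ such that, everywhere in $\R^n$,
\begin{gather*}
    -C_12^J\leq F\leq0,\qquad\|\grad^2F\|\leq C_12^{J/5},\qquad\|\grad^3F\|\leq C_1,\\
    \operatorname{rank}(\grad^2F)\leq32k+976(J+1),\qquad\|\grad^2F\|_*\leq C_1\big(\sqrt k+2^{J/5}\big).
\end{gather*}
\end{lemma}
\begin{proof}
Fix $\bx$ and a node $v$ of height $j\geq1$.
If $\ell_{v0}(\bx)>2$, then $\psi_{v0}=0$ near $\bx$.
Otherwise $\ell_{v0}(\bx)<3$, and $V_{v0}=\zeta_{v0}+U_{j-1}$ near $\bx$.
So, near $\bx$, only one child $u$ enters \eqref{eq_V} recursively:
\begin{align}
    V_v=\Phi+\mu V_u,\label{eq_local}
\end{align}
with $(u,\mu)=(v0,\,1-\chi_v)$ or $(v1,\,(1-\chi_v)\psi_{v0})$ respectively.
Here $0\leq\mu\leq1$, and $\Phi$ and $\mu$ involve only the locks of $v$, $v0$ and $v1$.
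By \eqref{eq_lockder}, $\|\grad^i\mu\|\leq C2^{-2ij/5}$ and $\|\grad^i\Phi\|\leq C2^{j-2ij/5}$ for $i\leq3$.

Let $N_i(j)$ be the supremum of $\|\grad^iV_v\|$ over $\R^n$ and all nodes of height $j$.
We have $N_i(0)\leq C$ and $N_0(j)\leq C2^j$, and the product rule gives
\begin{align*}
    N_i(j)\leq N_i(j-1)+C2^{j-2ij/5}+C\sum_{l<i}2^{-2(i-l)j/5}N_l(j-1).
\end{align*}
Taking $i=1,2,3$ in turn, the increments are at most $C2^{3j/5}$, $C2^{j/5}$ and $C2^{-j/5}$.
Hence $N_1(j)\leq C2^{3j/5}$, $N_2(j)\leq C2^{j/5}$ and $N_3(j)\leq C$.

Applying \eqref{eq_local} from the root downwards shows that, near $\bx$, the function $F$ involves the locks of at most two nodes of each height.
It is therefore locally a function of at most $\sum_j2(8k_j+480)$ linear forms, which gives the rank bound.
Finally, the matrix
\begin{align*}
    \grad^2V_v-\mu\grad^2V_u=\grad^2\Phi+V_u\grad^2\mu+\grad\mu\grad V_u^T+\grad V_u\grad\mu^T
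\end{align*}
has rank at most $Ck_j$ and, by \eqref{eq_lockder}, Frobenius norm at most $C2^{j/5}$.
The same bounds hold for $\grad^2V_v$ itself at a leaf.
So $\|\grad^2F\|_*\leq C\sum_{j=0}^J2^{j/5}\sqrt{k_j}\leq C(\sqrt k+2^{J/5})$.
\end{proof}

\subsection{Lock Selection \& Evaluation Complexity}
We now choose the locks in response to the algorithm.

\begin{lemma}\label{lem_oracle}
Let $m:=\lfloor kd/16\rfloor$.
For every deterministic algorithm, the locks can be chosen so that $\ell_\rt\geq5$ at each of the first $2^Jm$ points where the algorithm evaluates $F$.
\end{lemma}
\begin{proof}
Split the evaluations into consecutive batches of size $m$, and assign these to the leaves from left to right.
Let $X_v$ be the set of points in the batches of the leaves in the subtree of $v$.
We fix the locks of $v$ only once all of $X_v$ is known (or the algorithm has stopped), and do so in such a way that
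\begin{align}
    \ell_v\geq5\text{ on }X_v,\qquad\text{with equality if $v$ is a leaf}.\label{eq_shut}
\end{align}
This is always possible.
For a leaf, it is Lemma~\ref{lem_quad}.
At height $j\geq1$ we have $|X_v|\leq2^jm$.
By \eqref{eq_filter}, there are phases for which at most $4^{-j}m\leq k_jd_j/16$ points of $X_v$ have all periodic locks below $5$.
We then use Lemma~\ref{lem_quad} to make the quadratic lock equal to $5$ at those points.

It remains to answer each evaluation when it is made.
Let $\bx$ belong to the batch of some leaf, and consider the path from the root to that leaf.
Whichever locks satisfying \eqref{eq_shut} are chosen later, $\psi_v$, $\chi_v$ and $\zeta_v$ will vanish at $\bx$ for every $v$ on this path.
So $V_v(\bx)=B_0-5$ at the leaf, and for the other nodes on the path,
\begin{align}
    V_v(\bx)=\begin{cases}V_{v0}(\bx),&\text{if the path continues to $v0$},\\V_{v0}(\bx)+\psi_{v0}(\bx)V_{v1}(\bx),&\text{if the path continues to $v1$}.\end{cases}\label{eq_path}
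\end{align}
In the second case, all locks in the subtree of $v0$ have already been fixed.
Hence \eqref{eq_path} determines $F(\bx)$ from locks that are already fixed, and we return this value.
\end{proof}

\begin{theorem}\label{thm_lower}
There are absolute constants $c_0,C_0>0$ such that the following holds whenever
\begin{align}
    T\geq C_0,\qquad r\geq C_0\log T,\qquad\text{and}\qquad\Lambda\geq C_0\,\epsilon\,T^{1/5}.\label{eq_range}
\end{align}
For every deterministic algorithm there is a $C^\infty$ function $f$ satisfying Assumption~\ref{ass_f}, with $\|\grad^2f\|\leq C_0\epsilon T^{1/5}$, such that $\lambda_{\min}(\grad^2f(\bx))<-\epsilon$ at each of the first $c_0\,n\bar r\,T$ points $\bx$ evaluated by the algorithm.
\end{theorem}
\begin{proof}
Set $\beta:=2\epsilon/c_1$, $\theta:=C_1\beta/L$ and $f(\bx):=\beta\theta^2F(\bx/\theta)$, so that $\grad^2f(\bx)=\beta\grad^2F(\bx/\theta)$.
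By Lemma~\ref{lem_reg}, $\grad^2f$ is $L$-Lipschitz continuous and $\sup f-\inf f\leq C_22^J\epsilon^3/L^2$, where $C_2:=(2C_1/c_1)^3$.
Let $J$ be the largest integer with $C_22^J\leq T$, so this range is at most $D$.

Take $d=\lfloor n/64\rfloor$ and $k=\lfloor c_2\bar r\rfloor$, where $c_2\leq1/64$ is an absolute constant small enough that $\beta C_1\sqrt k\leq\Lambda/2$.
If $C_0$ is large enough, then \eqref{eq_range} gives $J,k,d\geq1$, $m\geq cn\bar r$, $976(J+1)\leq r/2$ and $\beta C_12^{J/5}\leq C_0\epsilon T^{1/5}/2\leq\Lambda/2$.
So the construction fits in $\R^n$ by \eqref{eq_dim}, and $f$ has the required rank and norm bounds by Lemma~\ref{lem_reg}.

An algorithm for $f$ is an algorithm for $F$ after rescaling.
By Lemmas~\ref{lem_oracle} and \ref{lem_curv}, we can arrange that $\lambda_{\min}(\grad^2f)\leq-2\epsilon$ at its first $2^Jm\geq c_0n\bar rT$ evaluation points.
\end{proof}

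Theorems~\ref{thm_upper} and \ref{thm_lower} together give our main result.

\begin{corollary}\label{cor_main}
Suppose \eqref{eq_range} holds and $\epsilon^2/L\leq\epsilon_g\leq\infty$.
The least worst-case number of evaluations with which a deterministic algorithm finds an $(\epsilon_g,\epsilon)$-critical point of every $f$ satisfying Assumption~\ref{ass_f} is, up to absolute constant factors,
\begin{align}
    n\,\min\left(r,\frac{\Lambda^2}{\epsilon^2}\right)\frac{L^2D}{\epsilon^3}.
\end{align}
\end{corollary}

For fixed $L$, $D$ and $\Lambda$ we have $\epsilon T^{1/5}=\bigO(\epsilon^{2/5})$.
So for small $\epsilon$, the only restriction in \eqref{eq_range} is $r\gtrsim\log(1/\epsilon)$.
For the same reason, the result is unchanged if we also impose a fixed bound on $\|\grad^2f\|$, as in \cite{CR2026,CRnote}.

\begin{remark}
Take $r=n$, $\Lambda=\infty$ and $\epsilon_g=\epsilon^2/L$.
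The gradient condition alone can be met deterministically with $\bigO(n^2+n^{3/2}T)$ evaluations \cite{DG}, whereas the curvature condition alone costs $\Omega(n^2T)$.
With exact Hessians, both conditions together take $\bigO(T)$ iterations, as does the first alone.
\end{remark}

\begin{remark}
The proof also limits deterministic subspace methods with exact models.
Suppose each iteration selects $\bx$ and $Q\in\R^{n\times p}$, and receives $f(\bx)$, $Q^T\grad f(\bx)$ and $Q^T\grad^2f(\bx)Q$, where $\binom{p+2}{2}\leq m$.
For each iteration, put into the leaf's set $X$ a set of $\binom{p+2}{2}$ points that is poised for quadratic interpolation on $\bx+\operatorname{range}(Q)$.
The quadratic forms in Lemma~\ref{lem_quad} then vanish on this affine space, so the leaf's lock is constant on it.
Since $\psi_v$, $\chi_v$ and $\zeta_v$ vanish to all orders where $\ell_v\geq5$, the identity \eqref{eq_path} can be differentiated, and it determines the reply.
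Hence $\Omega(n\bar rT/p^2)$ iterations are needed.
\end{remark}

\section{Randomized Complexity Analysis}
We now take $\epsilon_g=\epsilon$, as in \cite{CR2026,CRnote}.
For fixed $L$, $D$ and a fixed bound on $\|\grad^2f\|$, the randomized method of Zhang, Xiong \& Gu \cite{ZXG} finds an $(\epsilon,\epsilon)$-critical point with high probability using $\bigO(n\epsilon^{-7/2})$ evaluations, up to logarithmic factors.
By Theorem~\ref{thm_lower}, every deterministic algorithm is slower by a factor of at least $\bar r\sqrt\epsilon$, again up to logarithmic factors.
For general problems this factor is $n\sqrt\epsilon$, so the benefit of randomization is not confined to low rank.
In this section we consider what randomization can do for the exponent of $\epsilon$.

\subsection{Logarithmic Dimension}
\begin{theorem}\label{thm_rand_lower}
Suppose \eqref{eq_range} holds.
Any randomized algorithm that returns a point with $\lambda_{\min}(\grad^2f)\geq-\epsilon$ with probability at least $1/2$, for every $f$ satisfying Assumption~\ref{ass_f}, needs $\Omega(T)$ evaluations in the worst case.
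This holds even if each evaluation also returns the gradient and Hessian.
\end{theorem}
\begin{proof}
Use the scaling and the value of $J$ from Theorem~\ref{thm_lower}, with $k=d=1$.
Fix the quadratic locks arbitrarily, and draw all phases independently and uniformly.
By conditioning on its random seed, we may assume the algorithm is deterministic.

We disclose phases to the algorithm gradually, one subtree at a time.
A node is also disclosed as soon as all the leaves below it are.
To process an evaluation at $\bx$, we repeat the following \emph{test} on the path from the root to the leftmost undisclosed node of height $1$.
If $\ell_v(\bx)\geq5$ for every $v$ on this path, the test passes.
We disclose the subtree of the lowest node, and \eqref{eq_path} and its derivatives then determine the reply from disclosed locks.
Otherwise, we disclose the subtree of the highest node on the path with $\ell_v(\bx)<5$, and test again unless the whole tree is now disclosed.

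Condition on the outcomes of all earlier tests and the disclosed phases.
The phases of an undisclosed node $v$ of height $j\geq1$ are then uniform, conditioned on $\ell_v\geq5$ at the points of the earlier tests whose paths contained $v$.
There are fewer than $2^j$ such tests, since each disclosed a leaf below $v$.
By \eqref{eq_filter}, the conditional probability that $\ell_v(\bx)<5$ is at most $8^{-j}/(1-4^{-j})\leq\frac43 8^{-j}$.
So each test passes with probability at least $1/2$, and discloses at most $2+\frac43\sum_{j\geq1}4^{-j}<3$ leaves in expectation.
Hence $N$ evaluations disclose at most $6N$ leaves in expectation.

By Lemma~\ref{lem_curv}, success requires a point with $\ell_\rt<1$, after which all $2^J$ leaves are disclosed.
Markov's inequality gives $1/2\leq6N2^{-J}$.
\end{proof}

\subsection{Improved Evaluation Complexity in Fixed Dimension}
Theorem~\ref{thm_rand_lower} fails if $n$ is held fixed as $\epsilon\to0$.
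The idea is to add to the objective a proximal term with a random centre.
A volume argument, in the spirit of Sard's theorem, shows that few nearly stationary points of the sum are then as flat as the starting point.
At all other such points the Hessian has one more large eigenvalue, and this can happen only $n$ times.
In this subsection, constants may depend on $n$, and we write $\nu:=1/(n+2)$.

\begin{lemma}\label{lem_descent}
For each $k\in\{0,\ldots,n\}$ and all sufficiently large $R$ (depending only on $n$), there is a randomized procedure $\mathcal D_k(G,\bx,R)$ with the following property.
Suppose $\grad^2G$ is $1$-Lipschitz continuous, $\lambda_i(\grad^2G(\bx))\geq10R$ for all $i\leq k$, and, if $k=n$, also $\|\grad G(\bx)\|\leq R$.
Then the procedure uses $\bigO(R^{2-\nu^{n-k}})$ evaluations of $G$ in expectation.
It returns a point $\by$ with $G(\by)\leq G(\bx)+R^2$, such that $G(\by)\leq G(\bx)-R^2$ or $\by$ is $(3R,\,6+n-k)$-critical for $G$.
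\end{lemma}
\begin{proof}
We use downward induction on $k$.
The procedure $\mathcal D_n$ returns $\bx$.
For $k<n$, draw $\bw$ uniformly from the ball $B(\bx,R)$, and set
\begin{align*}
    \tilde G(\by):=G(\by)+\tfrac12\|\by-\bw\|^2,\qquad S:=R^\nu.
\end{align*}
We apply $\TR$ to $\tilde G$ with $L=1$, at a cost of $\bigO(1)$ evaluations per iteration.
Starting from $\bx$, repeat the following round.
\begin{enumerate}[label=(\roman*)]
    \item Run $\TR(\sqrt{S/7})$. By Lemma~\ref{lem_tr}, its output $\by$ is $(S,S)$-critical for $\tilde G$, and its last step increases $\tilde G$ by at most $S^2/2$.
    \item Estimate $\lambda_{k+1}(\grad^2\tilde G(\by))$ to within $S$ by finite differences. If the estimate is at least $11S$, call $\mathcal D_{k+1}(\tilde G,\by,S)$. Otherwise, call the round \emph{slow}, and run $\TR(1)$ from $\by$ until it stops or has decreased $\tilde G$ by $S^2$.
    \item If step (ii) decreased $\tilde G$ by at least $S^2$, start a new round from its output. Otherwise, return its output.
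\end{enumerate}
In addition, if an iterate of step (i) or the output of step (ii) ever has $G\leq G(\bx)-R^2$, we return that point at once.

\emph{Correctness.}
We have $\tilde G(\bx)\leq G(\bx)+R^2/2$, and every round but the last decreases $\tilde G$ by at least $S^2/2$.
So all iterates of step (i) and outputs of step (ii) satisfy $G\leq\tilde G\leq G(\bx)+R^2$.
Those that do not trigger an immediate return have $G>G(\bx)-R^2$, and so lie in $B(\bw,2R)\subset B(\bx,3R)$.
A point returned in step (iii) is $(3S,\,5+n-k)$-critical for $\tilde G$.
As it lies in $B(\bw,2R)$, it is $(3R,\,6+n-k)$-critical for $G$.

\emph{Cost.}
Since $\tilde G$ can decrease by at most $2R^2$ before we return, there are $\bigO(R^2S^{-2})$ rounds, and $\bigO(R^2S^{-3/2})$ iterations of step (i) in total.
By induction, the calls to $\mathcal D_{k+1}$ have expected total cost $\bigO(R^2S^{-\nu^{n-k-1}})=\bigO(R^{2-\nu^{n-k}})$.
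Step (ii) of a slow round costs $\bigO(S^2)$.
As $S^{n+2}=R$, it suffices to show that the expected number of slow rounds is $\bigO(S^n)$.

\emph{Counting slow rounds.}
Write $\mu_i:=\lambda_i(\grad^2G(\bx))$ and $\Pi:=\prod_{i\leq k}\mu_i$, with $\Pi=1$ if $k=0$.
For the output $\by$ of step (i) in a slow round, define the convex set
\begin{align*}
    E_{\by}:=\{\by+\bs:\|\bs\|\leq1,\ \|\grad^2\tilde G(\by)\bs\|\leq S\}.
\end{align*}
The $i$th eigenvalue of $\grad^2\tilde G(\by)$ lies in $[0,2\mu_i]$ for $i\leq k$, since $\|\by-\bx\|\leq3R$, and in $[-S,12S]$ for $i>k$.
So $\vol(E_{\by})=\Omega(1/\Pi)$.
On $E_{\by}$ we have $\|\grad\tilde G\|\leq3S$, and hence $|\tilde G-\tilde G(\by)|\leq3S$.
The values $\tilde G(\by)$ from different rounds differ by at least $S^2/2>6S$.
Thus the sets $E_{\by}$ are disjoint subsets of
\begin{align*}
    K:=\{\bz\in B(\bx,4R):\|\grad G(\bz)+\bz-\bw\|\leq3S\},
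\end{align*}
and there are $\bigO(\Pi\vol(K))$ slow rounds.

The random set $K$ is always contained in $K_0:=\{\bz\in B(\bx,4R):\|\grad G(\bz)\|\leq6R\}$, and it contains any given point with probability at most $(3S/R)^n$.
To bound $\vol(K_0)$, let the columns of $Q\in\R^{n\times k}$ be orthonormal eigenvectors for $\mu_1,\ldots,\mu_k$.
Throughout $B(\bx,4R)$ we have $Q^T\grad^2G\,Q\succeq\frac12\operatorname{diag}(\mu_1,\ldots,\mu_k)$.
So on each slice of this ball parallel to $\operatorname{range}(Q)$, the map $Q^T\grad G$ is injective, with Jacobian determinant at least $2^{-k}\Pi$.
Each slice of $K_0$ therefore has $k$-dimensional volume $\bigO(R^k/\Pi)$.
This gives $\vol(K_0)=\bigO(R^n/\Pi)$, which also holds trivially for $k=0$.
Hence $\E[\Pi\vol(K)]\leq\Pi\,(3S/R)^n\vol(K_0)=\bigO(S^n)$, as required.
\end{proof}

\begin{theorem}\label{thm_fixed}
Fix $n$, $L$ and $D$.
There is a randomized algorithm which, for every $f$ satisfying Assumption~\ref{ass_f}, always returns an $(\epsilon,\epsilon)$-critical point, and whose expected number of evaluations is $\bigO(\epsilon^{-3+(n+2)^{-n}})$ as $\epsilon\to0$.
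\end{theorem}
\begin{proof}
Set $\theta:=\epsilon/((n+6)L)$, $G(\by):=f(\theta\by)/(L\theta^3)$ and $R:=\epsilon/(3L\theta^2)=\Theta(\epsilon^{-1})$.
Then $\grad^2G$ is $1$-Lipschitz continuous, and if $\by$ is $(3R,n+6)$-critical for $G$ then $\theta\by$ is $(\epsilon,\epsilon)$-critical for $f$.
Starting from $\bx_0/\theta$, call $\mathcal D_0(G,\cdot,R)$ repeatedly until a call fails to decrease $G$ by $R^2$.
By Lemma~\ref{lem_descent}, the last output is $(3R,n+6)$-critical.
There are at most $1+(n+6)^3T/R^2=\bigO(\epsilon^{-1})$ calls, each with expected cost $\bigO(\epsilon^{-2+\nu^n})$.
\end{proof}

\begin{remark}
The gain in the exponent is far too small to be of practical use.
Its significance is that $\epsilon^{-3}$ is not the optimal rate for this criterion in any fixed dimension.
The proof needs $\epsilon_g\gg\epsilon^2/L$, and gives nothing for $\epsilon_g=\epsilon^2/L$.
\end{remark}

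\section{Conclusion}
Once the rank bound is at least logarithmic in $1/\epsilon$, deterministic second-order DFO costs $\Theta(n\min(r,\Lambda^2\epsilon^{-2})\epsilon^{-3})$ evaluations.
This is the cost of recovering one Hessian multiplied by the number of trust-region iterations.
A randomized method outperforms all deterministic ones precisely when it beats this bound, as existing methods do when $r\gg\epsilon^{-1/2}$.

Randomization cannot improve the exponent $3$ in logarithmic dimension, but a randomized algorithm does so in every fixed dimension.
We do not know whether a deterministic algorithm can do the same, and we have not determined the deterministic complexity for $r\ll\log(1/\epsilon)$.

\end{document}
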